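# Instability of Independent Payoff-Gradient Learning in First-Price Auctions, and Revenue Collapse with Two Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under symmetric self-play, payoff-gradient learning in a first-price auction never moves away from the equilibrium in the uniform norm, and small gradient errors have small effects (Bichler, Hierhager and Höhener, 2026). We show that neither property extends to bidders who keep separate strategies. Values are private and i.i.d. with a smooth positive density. For two bidders and every smooth typewise metric, we determine exactly which bid functions can be maintained forever by arbitrarily small, suitably chosen gradient errors. They are those for which the shortfall of the expected payment from its equilibrium level is weakly increasing in the value. Bidding zero is one of them. Two learners who start at the equilibrium can therefore be led to almost zero revenue, in a time that does not depend on the error bound, and kept there, while one of them follows its exact gradient. For any number of bidders and the Euclidean metric, the equilibrium is unstable in the uniform norm even without errors. From suitable, arbitrarily small perturbations, bids fall for a fixed length of time as if raising a bid never raised the chance of winning, and no solution falls faster. With two bidders and uniform values, this removes almost all revenue before time $1/2$.

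## 1 Introduction

An equilibrium of an auction is a more credible prediction if bidders who adjust their bids by simple rules reach it and stay near it. Payoff-gradient learning is such a rule: each type changes its bid in proportion to the derivative of its interim payoff.

Bichler, Hierhager and Höhener (2026), cited below as BHH, analyze this rule when all bidders share one strategy. They prove that the uniform distance to the equilibrium decreases along every solution. Their grid algorithm also tolerates arbitrary gradient errors of size $\eta$. With two bidders, such errors add only $O(\eta)$ to the long-run distance. BHH leave open whether the dynamics is stable under asymmetric perturbations, and they name learning with independently estimated gradients as their main open question.

We answer the stability question negatively, already for the first-price auction with independent private values. For two bidders we also determine the exact long-run effect of arbitrarily small independent errors. It can be the loss of almost all revenue.

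**A motivating example: the uniform duopoly.** With two bidders and uniform values, the equilibrium bid is $v/2$. Suppose that both bid approximately $\kappa v$, where $\kappa<1/2$. If they used exactly this strategy, every positive type would raise its bid.

Now let their bid densities be $u_1/\kappa$ and $u_2/\kappa$, where $u_1$ and $u_2$ are positive, oscillate rapidly and have mean one. The bid of type $v$ of bidder $i$, whose rival is $j$, moves with approximate velocity
$$-v+\frac{v}{\theta}\,u_j,\qquad \theta=\frac{\kappa}{1-\kappa}<1 .$$
In a frame that falls with speed $v$, the upward flux of either bidder's bids is $v\,u_1u_2/(\theta\kappa)$. Choose the oscillations in opposition, so that
$$u_1u_2=\theta .$$
The flux then does not oscillate, so the pattern keeps its shape. The flux also equals $v/\kappa$, which exactly offsets the fall. Each bid moves up and down by a tiny amount, and on average it goes nowhere. The terms neglected here are of the order of the wavelength, so a small gradient error can cancel them.

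**Results.** Let $F$ be the value distribution, assumed to have a smooth positive density. Let $Q=F^{n-1}$, and let $\alpha^*$ be the equilibrium.

1. *Paths.* For two bidders, multiply the competitive term of the self-play equation by a factor $\theta(t,v)$. Small errors can make independent learners follow a smooth target path whenever $0<\inf\theta$ and $\theta\le1$, and only if $0\le\theta\le1$ (Theorem 1).
2. *Long-run outcomes.* For two bidders, arbitrarily small errors can sustain a feasible strategy $\alpha$ if and only if $Q(\alpha^*-\alpha)$ is weakly increasing (Theorem 2). Revenue can stay near zero or oscillate forever (Corollary 1). The collapse also occurs on a grid (Corollary 3).
3. *Exact gradients.* For every $n\ge2$ and the Euclidean metric, exact solutions that start arbitrarily close to $\alpha^*$ follow $\alpha^*-tQ$ on a fixed time interval. This is the fastest possible descent (Theorem 3).

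**Method: oscillation instead of comparison.** Competition moves the pooled bid distribution through products of different bidders' densities. A common strategy makes these products as large as possible. Two strategies can be uniformly close while the product of their densities is nearly zero. We use smooth ripples for the first two results and interlaced blocks of bids for the third.

**Scope.** The errors are deterministic and chosen adversarially, as in the bounded-error guarantee of BHH. We make no claim about random noise. The result for exact gradients concerns a finite horizon, so it refutes stability but leaves eventual convergence open. All continuous-time examples are classical solutions with continuous, strictly increasing strategies. They involve neither tie-breaking nor a choice of weak solution.

**Related work.** The closest work is BHH, whose dynamics and error model we adopt. Bichler et al. (2025) show that the Minty condition fails in first-price auctions, and Bichler and Hoehener (2026) compute Lyapunov certificates for a shared piecewise-linear pricing strategy.

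Guarantees for separate learners mostly concern mixed strategies over finitely many bids (Ahunbay and Bichler, 2025; Ahunbay, Zheng and Lin, 2026; Bürgermeister et al., 2026). Kumar, Schneider and Sivan (2024) obtain strategic robustness for gradient ascent in a different parametrization. On the negative side, Heymann (2026) finds a limit cycle of fictitious play with discrete values and bids, and Banchio and Skrzypacz (2022) observe low bids in simulations of Q-learning. Our learners have continuous types and bids, and their only state is the current strategy.

Several techniques come from the theory of partial differential equations. Persistent large oscillations in hyperbolic systems were studied by Serre (1991). Approximating subsolutions by oscillating solutions is the viewpoint of the $h$-principle (De Lellis and Székelyhidi, 2012). Segregated solutions are known in population models (Bertsch et al., 1985). Our treatment of vanishing densities adapts the change of variable of Makino, Ukai and Kawashima (1986), and our necessary condition uses the test functions of Crandall and Lions (1983).

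## 2 Independent learning

### 2.1 The payoff field

There are $n\ge2$ risk-neutral bidders with i.i.d. private values on $[0,1]$. *Smooth* means $C^\infty$. The following assumption holds throughout.

**Assumption 1.** The value distribution $F$ has a smooth density $f\ge f_->0$ on $[0,1]$. The weight $\varphi(v,b)$, which is the reciprocal of a typewise metric, is smooth on $[0,1]^2$ and satisfies $\varphi\ge\varphi_->0$.

With $Q=F^{n-1}$, the symmetric equilibrium is
$$\alpha^*(v)=v-\frac1{Q(v)}\int_0^vQ,\qquad\text{so that}\qquad (Q\alpha^*)'=vQ'. \tag{1}$$
Since $Q/v^{n-1}$ is smooth and positive on $[0,1]$, so are $(v-\alpha^*)/v$ and ${\alpha^*}'$.

A strategy is *feasible* if it is continuous and weakly increasing with $0\le\alpha(v)\le v$. It is *regular* if, in addition, it is $C^1$ with $\alpha'>0$ and $0<\alpha(v)<v$ on $(0,1)$.

Given regular strategies $\alpha_1,\dots,\alpha_n$, let $x_i$ be the distribution function of bidder $i$'s bid. Bidder $i$ wins with probability $H_i(b)=\prod_{j\ne i}x_j(b)$, and its payoff field is
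$$G_i(v)=(v-b)H_i'(b)-H_i(b)\quad\text{at }b=\alpha_i(v).$$
If everyone uses $\alpha$, this is the self-play field $-Q+Q'(v-\alpha)/\alpha'$. *Revenue* is the expected highest bid.

Replacing $(v,b)$ by $(1-v,1-b)$ gives Bertrand competition with private costs and inelastic demand. Zero bids then correspond to prices at the cap.

### 2.2 Learning dynamics

**Definition 2.1.** Let $\eta\ge0$ and let $I$ be a time interval. An *$\eta$-solution* is a profile of functions $\alpha_i(t,v)$, continuous on $I\times[0,1]$ and $C^1$ on $I\times(0,1)$, with two properties. Each $\alpha_i(t,\cdot)$ is regular. For all $t\in I$ and $v\in(0,1)$, the derivative $G_i$ exists and
$$\partial_t\alpha_i=\varphi(v,\alpha_i)\,(G_i+\xi_i),\qquad |\xi_i(t,v)|\le\eta. \tag{IL}$$
An *exact solution* is a $0$-solution.

All bidders use the same weight, so the rule is symmetric apart from the errors.

### 2.3 Two constraints

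Bids cannot fall faster than the payment term dictates. Nearly symmetric learners also cannot rise faster than under self-play.

**Proposition 2.2.** *Let $n\ge2$.*

*(a) Floor. For every $\eta$-solution and $v\in(0,1)$, the function $m(t)=\min_i\alpha_i(t,v)$ satisfies $m'\ge-\varphi(v,m)(Q(v)+\eta)$ almost everywhere.*

*(b) Ceiling. Let $(\alpha_i^k)_i$ be $\eta_k$-solutions on $[0,T]$ with $\eta_k\to0$, and let $\alpha_i^k\to\alpha$ uniformly for every $i$. If $\psi$ is $C^1$ and $\alpha-\psi$ has a local maximum at a point of $(0,T)\times(0,1)$ where $\partial_v\psi>0$, then at that point*
$$\partial_t\psi\le\varphi(v,\alpha)\Bigl(-Q+Q'\,\frac{v-\alpha}{\partial_v\psi}\Bigr).$$

The proof is in Appendix A.

## 3 Small errors with two bidders

For two bidders, the constraints of Proposition 2.2 are essentially the only ones.

**Definition 3.1.** Let $n=2$. A *target path* is a smooth function $\alpha$ on $[0,\infty)\times[0,1]$ with bounded derivatives of every order, $\inf\partial_v\alpha>0$ and $\alpha\le\alpha^*$. For some $\tau>0$, it must equal $\alpha^*$ whenever $t\le\tau$ or $F(v)\le\tau$. Its *competition factor* $\theta(t,v)$ is defined for $v>0$ by
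$$\partial_t\alpha=\varphi(v,\alpha)\Bigl(-F+\theta\,f\,\frac{v-\alpha}{\partial_v\alpha}\Bigr). \tag{2}$$

Self-play is the case $\theta\equiv1$.

**Theorem 1 (Paths).** *Let $n=2$ and let $\alpha$ be a target path.*

*(i) Suppose that $\inf\theta>0$ and $\theta\le1$. For every $\eta>0$ there is an $\eta$-solution on $[0,\infty)$ with*
$$\alpha_1(0,\cdot)=\alpha_2(0,\cdot)=\alpha^*,\qquad \xi_2\equiv0,\qquad \sup_{i,t,v}|\alpha_i(t,v)-\alpha(t,v)|\le\eta .$$
*The $\alpha_i$ are smooth on $[0,\infty)\times[0,1]$, have bounded derivatives of every order, and agree at $v=1$. Their slopes $\partial_v\alpha_i$ lie between two positive constants that do not depend on $\eta$.*

*(ii) If for every $\eta>0$ both strategies of some $\eta$-solution stay within $\eta$ of $\alpha$, then $0\le\theta\le1$.*

In (i), bidder 2 is an exact gradient learner. Because the bid densities are bounded below, the error of bidder 1 is equivalent to misjudging its own value by $O(\eta)$.

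Call a feasible strategy $\alpha$ *sustainable* if for every $\eta>0$ some $\eta$-solution on $[0,\infty)$ satisfies
$$\limsup_{t\to\infty}\max_i\|\alpha_i(t,\cdot)-\alpha\|_\infty\le\eta .$$

**Theorem 2 (Long-run outcomes).** *Let $\alpha$ be feasible.*

*(i) For every $n\ge2$, if $\alpha$ is sustainable, then $Q(\alpha^*-\alpha)$ is weakly increasing.*

*(ii) For $n=2$ the converse holds. Moreover, the $\eta$-solution can be chosen to start at $\alpha^*$, to have $\xi_2\equiv0$, and to stay within $\eta$ of $\alpha$ for all $t\ge T_0:=3/(\varphi_-f_-)$.*

When everyone uses a strictly increasing $\alpha$, type $v$ pays $Q(v)\alpha(v)$ in expectation. The condition therefore says that higher types save at least as much, relative to equilibrium, as lower types. It holds for $\kappa\alpha^*$ with $0\le\kappa\le1$, and for $\alpha^*$ truncated at any level.

**Corollary 1 (Collapse and oscillation).** *Let $n=2$ and $\varepsilon,\eta>0$. For each of the following properties, some $\eta$-solution that starts at $\alpha^*$ and has $\xi_2\equiv0$ satisfies it.*

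*(a) Every bid is at most $\varepsilon$ at all times $t\ge T_0$.*

*(b) Revenue is below $\varepsilon$ at arbitrarily late times, and within $\varepsilon$ of its equilibrium value at arbitrarily late times.*

**Proof outline.** We add to the target's bid distribution two ripples whose relative densities have product $\theta$. Their phase travels with the payment term, so the large terms in (IL) cancel. A thin layer near the top type switches the ripples off and gives both bidders the same highest bid. Finally, bidder 2's equation is a linear ordinary differential equation in bidder 1's distribution function. Solving it transfers all of the error to bidder 1. Appendix B gives the details.

## 4 Instability with exact gradients

The next theorem needs no errors and allows any number of bidders. Put
$$T^*=\inf_{0<v\le1}\frac{{\alpha^*}'(v)}{Q'(v)}>0 .$$
For $0\le t<T^*$, the function $\alpha^*-tQ$ has positive slope.

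**Theorem 3 (Instability).** *Let $n\ge2$ and $\varphi\equiv1$.*

*(i) For every $0<T<T^*$ and $\varepsilon>0$ there is an exact solution on $[0,T]$, smooth for $0<v<1$, with*
$$\bigl|\alpha_i(t,v)-\bigl(\alpha^*(v)-tQ(v)\bigr)\bigr|\le\varepsilon\qquad\text{for all }i,t,v.$$
*In particular, its uniform distance from $\alpha^*$ is at most $\varepsilon$ at time $0$ and at least $T-\varepsilon$ at time $T$.*

*(ii) Every exact solution that starts within $\varepsilon$ of $\alpha^*$ satisfies $\alpha_i(t,v)\ge\alpha^*(v)-tQ(v)-\varepsilon$.*

If all bidders adopted any one of the initial strategies in (i), they would stay within $\varepsilon$ of $\alpha^*$ forever (BHH, Corollary 1(b)). The departure is caused entirely by the differences between these strategies.

For uniform values, $\alpha^*(v)=(n-1)v/n$ and $T^*=1/n$. When $n=2$, the path in Theorem 3 is $(\frac12-t)v$, which gives the following.

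**Corollary 2 (The uniform duopoly).** *Let $n=2$, $f\equiv1$ and $\varphi\equiv1$. For every $\varepsilon>0$, some exact solution starts within $\varepsilon$ of the equilibrium and has all bids below $\varepsilon$ at a time $T<1/2$. Equilibrium revenue is $1/3$.*

**Proof idea.** Gather each bidder's bids into thin blocks, and interlace the blocks of different bidders. No type then has a rival bid nearby, so each block falls rigidly. These strategies have jumps. We fill the gaps with a small positive density and show that the solution changes little. The square roots of the densities satisfy a symmetric hyperbolic system, whose estimates remain valid where the densities vanish. The proof is in Appendix C.

## 5 Learning on a grid

Let $n=2$. Fix types $0=v_0<\dots<v_N=1$, a step $h$ and a slope floor $\ell>0$. In round $k$, bidder $i$ holds an increasing vector $(b^k_{i,m})_m$ with $b^k_{i,0}=0$. Let $\hat x_i^k$ be the piecewise-linear distribution function through the points $(b^k_{i,m},F(v_m))$, and let $\partial^-$ denote the left derivative. For $m\ge1$, $j\neq i$ and $b=b^k_{i,m}$, the update is
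$$b^{k+1}_{i,m}=\operatorname{proj}_{[0,v_m]}\Bigl[b+h\varphi(v_m,b)\Bigl((v_m-b)\min\{\partial^-\hat x_j^k(b),\ell^{-1}\}-\hat x_j^k(b)+\xi^k_{i,m}\Bigr)\Bigr]. \tag{3}$$

When the two vectors and the two errors coincide, this is Algorithm 1 of BHH in selling coordinates. For $\varphi\equiv1$ and a sufficiently small floor and step, their Corollary 3(a) bounds its long-run distance from $\alpha^*$ by $\eta/f_-$ plus a multiple of the mesh. No bound that vanishes with $\eta$ and the mesh holds for two vectors.

**Corollary 3 (Collapse on a grid).** *For every $\varepsilon>0$ there is $\ell_0>0$ with the following property. For all $\ell\le\ell_0$ and $\eta>0$, and every sufficiently small mesh and step, there are errors $|\xi^k_{i,m}|\le\eta$ such that the iterates of (3) from $b^0_{i,m}=\alpha^*(v_m)$ stay increasing and satisfy $b^k_{i,m}\le\varepsilon$ whenever $kh\ge T_0$.*

Here both bidders may err. The proof is in Appendix D.

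## 6 Conclusion

The common strategy is essential to the stability and robustness guarantees of BHH. Without it, exact Euclidean learning is unstable for every number of bidders. With two bidders, arbitrarily small errors can hold revenue near any level between zero and its equilibrium value.

Two questions remain. The first is whether exact learners return to equilibrium after the descent of Theorem 3. The second is which strategies are sustainable for $n\ge3$. Our ripples need oscillating densities $p_i$ with non-oscillating fluxes $p_i\sum_{j\ne i}p_j$. These fluxes form the gradient of $\sum_{i<j}p_ip_j$ with respect to $\log p$. For $n\ge3$ that function is strictly convex in $\log p$, so the fluxes determine the densities and this construction is unavailable.

## A Proofs for Section 2

**Notation.** The appendices index types by their quantile $q=F(v)$. Put $V=F^{-1}$, $\beta=\alpha^*\circ V$, $a_i(t,q)=\alpha_i(t,V(q))$ and $a(t,q)=\alpha(t,V(q))$. We write $\varphi(q,b)$ for $\varphi(V(q),b)$. By Section 2.1, $\beta'\ge c$ and $V-\beta\ge cq$ for some $c>0$.

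Where $0<x_i<1$, the function $x_i(t,\cdot)$ is the inverse of $a_i(t,\cdot)$. There it is $C^1$, and $\partial_ta_i=-\partial_tx_i/\partial_bx_i$. The error of the type of bidder $i$ who bids $b$ is therefore
$$\xi_i=-\frac{\partial_tx_i}{\varphi(x_i,b)\,\partial_bx_i}-\bigl(V(x_i)-b\bigr)\partial_bH_i+H_i. \tag{4}$$

**Proof of Proposition 2.2.** (a) The function $m$ is locally Lipschitz. At almost every time, $m'=\partial_t\alpha_i$ for an index $i$ that attains the minimum. For this index, $x_j(t,m)\le F(v)$ for all $j$, so $G_i\ge-H_i\ge-Q(v)$.

(b) *Idea.* We test the quantile function of the pooled bids and apply the Cauchy–Schwarz inequality to the densities.

*Step 1: the pooled distribution.* Write $\psi$ in quantiles, and let $(t_*,q_*)$ be the maximum point. Adding a quadratic to $\psi$ makes the maximum strict.

Let $M^k=\frac1n\sum_ix_i^k$, and let $m^k(t,\cdot)$ be its inverse on $(0,1)$. The function $m^k$ is continuous and lies between $\min_ia_i^k$ and $\max_ia_i^k$, so it tends uniformly to $a$. Hence $m^k-\psi$ has local maxima at points $(t_k,q_k)\to(t_*,q_*)$. Put $b_k=m^k(t_k,q_k)$, which tends to $b_*=a(t_*,q_*)$.

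*Step 2: all bidders are at the same quantile.* For $q<q_*$ close to $q_*$,
$$a(t_*,q)\le b_*+\psi(t_*,q)-\psi(t_*,q_*)<b_* .$$
Thus $x_i^k(t_k,b_k)\ge q$ for large $k$, and so $\liminf_k x_i^k(t_k,b_k)\ge q_*$ for every $i$. The average of these $n$ numbers tends to $q_*$, so each of them does. In particular, for large $k$ all $x_i^k$ are $C^1$ near $(t_k,b_k)$.

*Step 3: the velocity.* Let $p_i=\partial_bx_i^k(t_k,b_k)>0$ and $S=\sum_ip_i$. At the maximum,
$$\partial_q\psi=\frac nS,\qquad \partial_t\psi=\frac1S\sum_ip_i\,\partial_ta_i^k,$$
where $\partial_ta_i^k$ is evaluated at the type who bids $b_k$. The first identity bounds the $p_i$. By Step 2,
$$\partial_ta_i^k=\varphi(q_*,b_*)\bigl((V(q_*)-b_*)\,q_*^{n-2}(S-p_i)-q_*^{n-1}\bigr)+o(1).$$
Finally, $V(q_*)\ge b_*$ and
$$\frac1S\sum_ip_i(S-p_i)\le\frac{n-1}nS=\frac{n-1}{\partial_q\psi}.$$
Letting $k\to\infty$ gives the claim in quantile coordinates. ∎

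## B Proofs for Section 3

Fix a smooth, weakly increasing function $\chi$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $n=2$, equations (2) and (1) give
$$\theta=\Bigl(q+\frac{a_t}{\varphi(q,a)}\Bigr)\frac{a_q}{V-a},\qquad V-a-qa_q=\partial_q\bigl(q(\beta-a)\bigr). \tag{5}$$

### B.1 Proof of Theorem 1

For (ii), integrate Proposition 2.2(a) in time and let $\eta\to0$. This gives $\theta\ge0$. Proposition 2.2(b) with $\psi=\alpha$ gives $\theta\le1$.

We now prove (i). We may assume $\tau<1/2$. The function $\theta$ equals $1$ if $t\le\tau$ or $q\le\tau$, and by (5) it is smooth with bounded derivatives.

We choose a small $\gamma\in(0,\frac14)$ and then a much smaller wavelength $\delta$. Constants $c,C>0$ depend on neither. Constants $C_\gamma$ may depend on $\gamma$. All bounds are uniform in $t\ge0$.

*Step 1: the amplitude and the top layer.* Define
$$\hat\rho=\chi(t/\tau)\chi(q/\tau)\sqrt{1-(1-\gamma)^2\theta^2},\qquad \rho=\chi\Bigl(\frac{1-q}\gamma\Bigr)\hat\rho,$$
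$$\hat\theta=\sqrt{1-\hat\rho^2},\qquad \tilde\theta=\sqrt{1-\rho^2},\qquad \tilde a(t,q)=\int_0^q a_q\,\frac{\tilde\theta}{\hat\theta}\,dq'.$$
The first radicand is at least $\gamma$. Hence $\hat\rho$ is smooth and its first derivatives are $O(\gamma^{-1/2})$.

For $t,q\ge\tau$ we have $\hat\theta=(1-\gamma)\theta$. Elsewhere $\theta=1$ and $\hat\theta^2=1-\chi(t/\tau)^2\chi(q/\tau)^2(2\gamma-\gamma^2)$. Therefore $\hat\theta-\theta$ and its derivatives up to order two are $O(\gamma)$, and $c\le\hat\theta\le\tilde\theta\le1$.

We have $\tilde a=a$ if $q\le1-\gamma$ or $t\le\tau/2$. The top cutoff does not depend on time, so $\tilde\theta/\hat\theta$ and its first two time derivatives are bounded by $C$. It follows that $\tilde a-a$ and its first two time derivatives are $O(\gamma)$, and that
$$c\le\tilde a_q\le C,\qquad |\tilde a_{qt}|\le C,\qquad V-\tilde a\ge cq .$$

Since $\tilde\theta/\tilde a_q=\hat\theta/a_q$, the residual
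$$r:=\frac{\tilde a_t}{\varphi(q,\tilde a)}+q-\tilde\theta\,\frac{V-\tilde a}{\tilde a_q}$$
can be written as
$$r=\frac{\tilde a_t}{\varphi(q,\tilde a)}-\frac{a_t}{\varphi(q,a)}+\frac{\theta(V-a)-\hat\theta(V-\tilde a)}{a_q}.$$
It vanishes if $t\le\tau/2$ or $q\le\tau/2$. With $\nabla=(\partial_t,\partial_q)$, the preceding bounds give
$$|r|\le C\gamma,\qquad |\nabla r|+|r|\,|\nabla\rho|\le C\gamma^{1/2}+C\,\mathbf 1_{\{q\ge1-\gamma\}}. \tag{6}$$

*Step 2: the phase.* Let $x(t,\cdot)$ be the inverse of $\tilde a(t,\cdot)$, defined for $0\le b\le\bar b(t):=\tilde a(t,1)$. From now on we regard $\rho,\tilde\theta,r$ as functions of $(t,b)$ through $q=x(t,b)$. Put
$$P=\varphi(x,b)\,x,\qquad L=\partial_t-P\,\partial_b .$$
Then $c\le x_b\le C$, and $x_t$, $P_b$ and $\bar b'$ are bounded by $C$. The definition of $r$ reads
$$Lx=-x_b\,\varphi(x,b)\bigl(\tilde\theta\,(V(x)-b)\,x_b+r\bigr). \tag{7}$$

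Take a smooth cutoff $0\le\zeta\le1$ with compact support in $(0,1)$ that equals $1$ on $[\tau/2,1-\gamma/2]$. Let $\tilde P=1+\zeta(x)(P-1)$, extended by $1$ above $\bar b(t)$. This function is bounded away from zero and has bounded derivatives.

Let $\Phi(t,b)$ be the time at which the solution of $\dot b=-\tilde P$ through $(t,b)$ reaches the bid $0$. Travel times are bounded. By smooth dependence on initial data, all derivatives of $\Phi$ of positive order are bounded, and $\Phi_b\ge1/C_\gamma$. Since $\Phi$ is constant along these solutions,
$$L\Phi=0\quad\text{on }\operatorname{supp}\rho. \tag{8}$$

*Step 3: the ripples.* Let
$$u_1(\rho,s)=\frac{\sqrt{1-\rho^2}}{1+\rho\cos s},\qquad u_2(\rho,s)=1+\rho\cos s .$$
Both functions have mean one in $s$, both lie in $[c,C]$, and $u_1u_2=\tilde\theta$. Thus $W_i(\rho,s)=\int_0^s(u_i-1)$ is periodic in $s$, and it vanishes when $\rho=0$. Define
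$$y_i=x+\delta\,\frac{x_b}{\Phi_b}\,W_i(\rho,\Phi/\delta).$$

We write $R$ for any function of the form $R(t,b,\Phi/\delta;\delta)$, where $R(t,b,s;\delta)$ is smooth, vanishes for $(t,b)\notin\operatorname{supp}\rho$, and is bounded by $C_\gamma$ together with its first derivatives in $(t,b)$. By (8), $|R|+|LR|\le C_\gamma$. Differentiation gives
$$y_i=x+\delta R,\qquad \partial_by_i=x_bu_i+\delta R,\qquad Ly_i=Lx+\delta R .$$
For small $\delta$, each $y_i(t,\cdot)$ therefore increases from $0$ to $1$ on $[0,\bar b(t)]$ with slope in $[c,C]$, and $|\partial_ty_i|\le C$.

Let $j$ be the rival of $i$. By (7) and $\tilde\theta/u_i=u_j$,
$$-\frac{\partial_ty_i}{\partial_by_i}=-P-\frac{Ly_i}{\partial_by_i}=\varphi(x,b)\Bigl(-x+(V(x)-b)\,x_bu_j+\frac r{u_i}\Bigr)+\delta R .$$
The payoff field of bidder $i$ is
$$(V(y_i)-b)\,\partial_by_j-y_j=-x+(V(x)-b)\,x_bu_j+\delta R .$$
So the errors (4) of the pair $(y_1,y_2)$ are
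$$e_i=\frac r{u_i}+\delta R .$$

By (8), $|L(r/u_2)|\le C(|Lr|+|r||L\rho|)$. Put $\omega=\gamma^{1/2}$, and fix $\delta$ so small that all terms $C_\gamma\delta$ are at most $\omega$. The top layer has width $O(\gamma)$, so (6) yields
$$|y_i-x|+|e_i|\le C\omega,\qquad \int_0^{\bar b(t)}|Le_2|\,db\le C\omega. \tag{9}$$

*Step 4: removing the error of bidder 2.* Put $k=V(y_2)-b$, and let $E$ solve
$$kE_b-E=e_2,\qquad E(t,\bar b(t))=0. \tag{10}$$
Set $x_1=y_1+E$ and $x_2=y_2$. By (4), the new error of bidder 2 is $e_2-kE_b+E=0$. We claim that
$$|E|+|E_b|+|E_t|\le C\omega. \tag{11}$$

Let $b_0=\beta(\tau/2)$. For $b\ge b_0$ we have $k\ge c$ and $|k_t|+|k_b|\le C$, and
$$E(t,b)=-\int_b^{\bar b(t)}N(t,b,z)\,e_2(t,z)\,dz,\qquad N=\frac1{k(t,z)}\exp\Bigl(-\int_b^z\frac{dz'}{k(t,z')}\Bigr).$$
The kernel $N$ and its first derivatives are bounded by $C$. Thus (9) and (10) bound $E$ and $E_b$.

In $E_t$, the only term not directly bounded by $C\sup|e_2|$ is
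$$\int N\,\partial_te_2\,dz=\int N\,Le_2\,dz+\int NP\,\partial_ze_2\,dz .$$
The first integral on the right is $O(\omega)$ by (9). So is the second, after integration by parts.

For $b\le b_0$ we have $y_1=y_2=x=\beta^{-1}$ and $e_2=0$. The equilibrium condition is $kx_b=x$. Hence $E=x\,E(t,b_0)/(\tau/2)$ there, which completes the proof of (11).

*Step 5: conclusion.* For small $\gamma$, the function $x_1(t,\cdot)$ increases from $0$ to $1$ on $[0,\bar b(t)]$ with slope in $[c,C]$. By Steps 3 and 4, $|x_i-x|\le C\omega x$. Since $V(x)-b\ge cx$, we get $V(x_i)>b$ for $b>0$. The inverses of $x_1$ and $x_2$ therefore define regular strategies with a common top bid, and they lie within $C\omega$ of $a$.

By (4), (9) and (11), $|\xi_1|\le C\omega$. For $t\le\tau/2$, the functions $\rho$, $r$ and $E$ vanish, so both strategies equal $\beta$. For fixed $\gamma$ and $\delta$, the $x_i$ are smooth up to the boundary with bounded derivatives of every order, and so are their inverses. Choosing $\gamma$ with $C\omega\le\eta$ finishes the proof. ∎

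### B.2 Proof of Theorem 2

(i) Let $\alpha$ be sustainable. Shifting solutions in time gives a sequence as in Proposition 2.2(b), with the stationary limit $\alpha$.

Put $D=Q(\alpha-\alpha^*)$, and suppose that $D(v_1)<D(v_2)$ for some $v_1<v_2$. By continuity we may take both points in $(0,1)$. Choose a smooth $g$ on $[v_1,1)$ with $g'>0$, with $g(v)\to\infty$ as $v\to1$, and with
$$g(v_2)-g(v_1)<D(v_2)-D(v_1).$$
Then $D-g$ attains its maximum at some $v_*\in(v_1,1)$. After adding a constant to $g$, this maximum is zero.

The function $\psi=\alpha^*+g/Q$ touches $\alpha$ from above at $v_*$. By (1), at that point
$$Q\psi'=Q'(v_*-\alpha)+g'>Q'(v_*-\alpha)\ge0 .$$
Hence $\psi'>0$ and $-Q+Q'(v_*-\alpha)/\psi'<0=\partial_t\psi$. This contradicts Proposition 2.2(b).

(ii) *Step 1: smoothing.* Let $g=\alpha\circ V$. By hypothesis, $z=q(\beta-g)$ is weakly increasing. For small $\tau>0$ put
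$$z_1=(1-\tau)\min\{z,\;q(\beta-\beta(\tau))^+\},$$
$$g_1=\beta-\frac{z_1}q=\tau\beta+(1-\tau)\max\{g,\min\{\beta,\beta(\tau)\}\}.$$
The function $z_1$ is weakly increasing and vanishes on $[0,\tau]$, and $\|g_1-g\|_\infty=O(\tau)$. The function $g_1-\tau\beta$ is weakly increasing too. Therefore $z_1$ is Lipschitz, and almost everywhere
$$0\le z_1'\le(1-\tau)q\beta'+z_1/q .$$

Extend $z_1$ by zero to the left. Let $z_2(q)$ be its average over $[q-\sigma,q]$ against a smooth mollifier, and put $g_2=\beta-z_2/q$. Then $z_2$ is smooth and weakly increasing, and it vanishes on $[0,\tau]$. The upper bound for $z_1'$ is continuous, so $g_2'\ge\tau\beta'-o(1)$ uniformly as $\sigma\to0$. Choosing first $\tau$ and then $\sigma$ small gives $g_2'>0$ on $[0,1]$ and $\|g_2-g\|_\infty\le\eta/2$.

*Step 2: the path.* For small $\tau$ there is a smooth, weakly increasing $\lambda$ that vanishes on $[0,\tau]$, equals $1$ on $[T_0,\infty)$, and satisfies $\lambda'\le\varphi_-f_-/2$. Then
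$$a=(1-\lambda(t))\beta+\lambda(t)g_2$$
is a target path.

Since $0\le\beta-g_2\le V\le q/f_-$, we have $-q/2\le a_t/\varphi\le0$. By (5), $\theta\ge f_-a_q/2$, which is bounded away from zero. Also $V-a-qa_q=\lambda z_2'\ge0$, so $\theta\le1$. Theorem 1(i), with tolerance $\eta/2$, gives the required solution. ∎

### B.3 Proof of Corollary 1

Part (a) is Theorem 2(ii) for $\alpha\equiv0$, with tolerance $\min\{\varepsilon,\eta\}$.

For (b), let $\tau>0$ be small and put
$$y(q)=(1-\tau)\int_0^q\chi\Bigl(\frac s{2\tau}\Bigr)\beta'(s)\,ds,\qquad a=\beta-\lambda(t)\,y .$$
Choose a smooth $\lambda$ with values in $[0,1]$ that vanishes on $[0,\tau]$ and is eventually periodic with range $[\tau,1]$. Let it vary so slowly that $-\kappa\lambda\le\lambda'\le\kappa$, where $\kappa=\varphi_-\min\{f_-/2,\,1/\max\beta'\}$.

Then $\tau\beta'\le a_q\le\beta'$, so $a$ is a target path, and $\theta\ge f_-a_q/2$ as before. Since $y'\ge0$,
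$$\frac{a_ta_q}\varphi\le\lambda y\le\lambda(qy)'=V-a-qa_q .$$
Thus $\theta\le1$ by (5), and Theorem 1(i) applies.

The path is within $O(\tau)$ of zero when $\lambda=1$, and within $O(\tau)$ of $\beta$ when $\lambda=\tau$. Revenue is $1$-Lipschitz in the uniform norm, which gives the claim. ∎

## C Proof of Theorem 3

Part (ii) follows by integrating Proposition 2.2(a). For part (i) we use a standard fact about symmetric hyperbolic systems. Here $H^s$ denotes the Sobolev space on $\mathbb R$.

**Lemma C.1.** *Consider the system*
$$\mathsf A^0(t,y,u)\,\partial_tu+\mathsf A^1(t,y,u)\,\partial_yu=\mathsf S(t,y,u)\qquad\text{on }[0,T]\times\mathbb R .$$
*Suppose that, for $u$ in a fixed ball around $0$, the coefficients and all their derivatives are bounded, both matrices are symmetric, and $\mathsf A^0$ is uniformly positive definite. Suppose also that $\mathsf S(t,y,0)=0$. Then there is a constant $C$ such that every $u_0\in\bigcap_sH^s$ with sufficiently small $H^2$ norm has a smooth solution on $[0,T]$ with $\|u(t)\|_{H^2}\le C\|u_0\|_{H^2}$.*

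*Proof.* A smooth solution exists for a short time. It continues as long as $u$ stays in a smaller ball and its first derivatives stay bounded (Kato, 1975; Majda, 1984, Chapter 2). Both conditions hold while $\|u\|_{H^2}$ is below a fixed small number.

During that time, differentiating the system and integrating by parts gives $\mathcal E'\le C\mathcal E$ for
$$\mathcal E=\sum_{m=0}^2\int\langle\mathsf A^0\partial_y^mu,\partial_y^mu\rangle\,dy .$$
There is no constant term, because $\mathsf S$ and its $y$-derivatives vanish at $u=0$. For small data, Grönwall's inequality keeps the norm below the threshold up to time $T$. ∎

**Proof of Theorem 3(i).** Let $a(t,q)=\beta(q)-tq^{n-1}$. Since $T<T^*$, on $[0,T]\times[0,1]$ we have
$$c\le a_q\le C,\qquad V-a\ge cq .$$
Let $x(t,\cdot)$ be the inverse of $a(t,\cdot)$, extended by $1$ above $a(t,1)$. Fix $\beta(1)<b_1<b_2<1$. We choose a small $\delta>0$ and then a much smaller $\sigma>0$. Constants $c,C$ depend on neither.

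*Step 1: interlaced blocks.* For $k\ge0$ put
$$q_k=\min\{1,e^{-(k-n+1)\delta}\},\qquad r_k=(q_{k+1}\cdots q_{k+n-1})^{1/(n-1)} .$$
Then $r_0=1$ and $r_{k+1}\le e^{-\delta/(n-1)}r_k$.

*Block $k$* is the closed interval of bids with center $a(t,r_k)$ and half-width $\delta^2r_k$. Consecutive centers are at least $c\delta r_k$ apart. For small $\delta$, the blocks are therefore disjoint, lie in $(0,b_1)$, and descend as $k$ increases, at all times in $[0,T]$.

Assign block $k$ to the bidder $i\equiv k+1\pmod n$, and place that bidder's quantiles $[q_{k+n},q_k]$ in it. Fix a smooth $\zeta\ge0$ that is positive exactly on $(-1,1)$ and has $\int\zeta^2=1$. On block $k$, let
$$\bar x_i(t,b)=q_{k+n}+(q_k-q_{k+n})\int_{-1}^{s}\zeta^2,\qquad s=\frac{b-a(t,r_k)}{\delta^2r_k}.$$
Extend $\bar x_i$ continuously by constants outside the blocks of bidder $i$.

On block $k$, the rivals' distribution functions are constant, with values $q_{k+1},\dots,q_{k+n-1}$. The owner's payoff field is thus $-r_k^{n-1}$, which is the velocity of the block. Hence $\bar x$ solves
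$$\partial_tx_i+\bigl((V(x_i)-b)\,\partial_bH_i-H_i\bigr)\partial_bx_i=0\qquad(b>0). \tag{12}$$

Between the centers of blocks $k+1$ and $k$, the values of $x$ and of every $\bar x_i$ lie in $[q_{k+n+1},q_k]$. Above the center of block $0$, they lie in $[q_n,1]$. Therefore
$$|\log(\bar x_i/x)|\le(n+1)\delta. \tag{13}$$
For $0<b\le b_1$ we have $c\le x/b\le C$ and $V(x)-b\ge cb$. For small $\delta$, the same bounds hold for $\bar x_i$, with other constants.

*Step 2: a symmetric hyperbolic form.* Let $y=\log b$. Choose a smooth, weakly increasing $B(y)$ that equals $e^y$ for $e^y\le b_1$ and equals $b_2$ for large $y$. Extend $V$ smoothly beyond $1$. We use the unknowns
$$g_i=\log(x_i/B),\qquad w_i=\sqrt{\partial_y\log x_i},$$
which are linked by the constraint
$$d_i:=\partial_yg_i+B'/B-w_i^2=0. \tag{14}$$

Define the following functions of $(y,g,w)$:
$$K_i=B^{n-2}\exp\Bigl(\sum_{j\ne i}g_j\Bigr),\qquad A_i=\frac{V(Be^{g_i})}B-1,\qquad U_i=K_i\Bigl(A_i\sum_{j\ne i}w_j^2-1\Bigr).$$
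Because $V(q)/q$ is smooth, these functions and their derivatives are bounded uniformly in $y$ when $(g,w)$ is bounded. For $b\le b_1$, equation (12) reads $\partial_t\log x_i+U_i\,\partial_y\log x_i=0$.

We consider the system
$$
\begin{aligned}
&\partial_tg_i=-U_iw_i^2,\\
&\partial_tw_i+U_i\,\partial_yw_i+K_iA_iw_i\sum_{j\ne i}w_j\,\partial_yw_j
=-\frac{w_i}2\Bigl(\frac{\partial U_i}{\partial y}+\sum_j\frac{\partial U_i}{\partial g_j}\Bigl(w_j^2-\frac{B'}B\Bigr)\Bigr).
\end{aligned}\tag{15}
$$
The derivatives on the right are partial derivatives of $U_i(y,g,w)$. Under (14), $2w_i$ times the second equation is the $y$-derivative of the first.

Multiply the equation for $w_i$ by $e^{g_i}/A_i$. For $j\ne i$, the coefficient of $\partial_yw_j$ becomes
$$B^{n-2}e^{g_1+\dots+g_n}\,w_iw_j,$$
which is symmetric in $i$ and $j$. So (15) is symmetric hyperbolic wherever all $A_i>0$, including where some $w_i$ vanish.

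A direct computation shows that every smooth solution satisfies
$$\partial_td_i=-w_i^2\sum_j\frac{\partial U_i}{\partial g_j}\,d_j .$$
Thus (14) holds at all times if it holds initially.

*Step 3: the background solution.* Let $(\bar g,\bar w)$ correspond to $\bar x$. By Step 1 and $b_2<1$, the function $\bar g$ is bounded and $A_i\ge c$ along it. On block $k$ of bidder $i$,
$$\bar w_i=\zeta(s)\Bigl(\frac{b\,(q_k-q_{k+n})}{\delta^2r_k\,\bar x_i}\Bigr)^{1/2},$$
and $\bar w_i=0$ outside that bidder's blocks.

For fixed $\delta$, the quantities $b$, $\bar x_i$ and $q_k-q_{k+n}$ are comparable to $r_k$ on block $k$. The derivatives of $s$ in $(t,y)$ are bounded there. Both statements hold uniformly in $k$. Hence $(\bar g,\bar w)$ is smooth and bounded on $[0,T]\times\mathbb R$, with bounded derivatives of every order.

This pair solves (15). The first equation is (12), or is trivial where $b>b_1$. The second follows from the first where $\bar w_i>0$, is trivial outside the blocks of bidder $i$, and holds at their endpoints by continuity. Lemma C.1 therefore applies to the symmetrized system for $u=(g-\bar g,\,w-\bar w)$.

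*Step 4: filling the gaps.* Let $e^{Y_i}$ be the upper endpoint of bidder $i$'s highest block at time $0$. Let $\nu_i$ equal $\bar w_i(0,\cdot)$ on that block and vanish elsewhere. Choose a smooth $\mu_i$ that equals $e^y$ near $-\infty$, is positive on $(-\infty,Y_i)$, and vanishes on $[Y_i,\infty)$. At time $0$ put
$$w_i=\bar w_i-\lambda_i\nu_i+\sigma\mu_i,\qquad g_i=\bar g_i+\int_{-\infty}^y(w_i^2-\bar w_i^2).$$

The integral $\int_{\mathbb R}(w_i^2-\bar w_i^2)$ is a polynomial in $(\lambda_i,\sigma)$. It vanishes at the origin, where its $\lambda_i$-derivative is $-2\int\nu_i^2\ne0$. We can therefore choose $\lambda_i=O(\sigma)$ to make it zero.

The initial perturbation then vanishes for $y\ge Y_i$, and it decays like $e^y$ at $-\infty$ together with all its derivatives. It belongs to every $H^s$, and its $H^2$ norm is $O(\sigma)$. The data satisfy (14), and $w_i>0$ exactly on $(-\infty,Y_i)$.

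For small $\sigma$, Lemma C.1 gives a smooth solution of (15) on $[0,T]$. It satisfies (14), and it is uniformly within $C_\delta\sigma$ of $(\bar g,\bar w)$, together with its first $y$-derivatives.

*Step 5: the strategies are regular.* The equation for $w_i$ has the form $\partial_tw_i+U_i\partial_yw_i=h_iw_i$ with a bounded $h_i$. So the sign of $w_i$ is preserved along the flow of $U_i$. Let $Y_i(t)$ be the flow line that starts at $Y_i$. Then $w_i>0$ for $y<Y_i(t)$, and $w_i=0$ for $y\ge Y_i(t)$.

The upper endpoint of the highest block is a flow line of the background velocity. By Grönwall's inequality, for small $\sigma$,
$$e^{Y_i(t)}\le a(t,1)+\delta^2+C_\delta\sigma<b_1. \tag{16}$$

Set $x_i=Be^{g_i}$. By (14), $x_i$ has positive derivative below $e^{Y_i(t)}$ and is constant above it. The constant is $1$, because $g_i-\bar g_i\in L^2$ and $\bar x_i=1$ for large bids. Moreover, $x_i$ is comparable to $b$ near $0$, and $V(x_i)>b$ on $(0,b_1]$ because $A_i>0$.

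The inverses $a_i(t,\cdot)$ thus define regular strategies. They are jointly continuous, and smooth for $0<q<1$. All winning probabilities are smooth at positive bids. By (16), the first equation of (15) is (12) at every positive bid in use. By (4), the profile is an exact solution.

*Step 6: the estimate.* By (13) and Step 4, $|x_i-x|\le C\delta+C_\delta\sigma$. For $b=a_i(t,q)$, it follows that
$$\bigl|\min\{b,a(t,1)\}-a(t,q)\bigr|=\bigl|a(t,x(t,b))-a(t,x_i(t,b))\bigr|\le C\delta+C_\delta\sigma .$$
Together with (16), this gives $|a_i-a|\le C\delta+C_\delta\sigma$. Choose $\delta$ and then $\sigma$ so that the right-hand side is at most $\varepsilon$. ∎

## D Proof of Corollary 3

*Idea.* We sample a continuous-time solution and absorb the discretization error into $\xi$.

By Section B.2 with $\alpha\equiv0$, there is a target path with $\inf\theta>0$ and $\theta\le1$ whose bids are at most $\varepsilon/2$ for $t\ge T_0$. Apply Theorem 1(i) to it with tolerance $\frac12\min\{\varepsilon,\eta\}$. The resulting bid densities are bounded by a constant $1/\ell_0$ that does not depend on $\eta$.

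Put $b^k_{i,m}=\alpha_i(kh,v_m)$. These vectors are increasing and feasible, start at the equilibrium, and are at most $\varepsilon$ when $kh\ge T_0$. The slopes of $\hat x_j^k$ are averages of bid densities, so the floor is inactive for $\ell\le\ell_0$.

The two bidders have the same top bid. Each $b^k_{i,m}$ with $m\ge1$ therefore lies in $(0,b^k_{j,N}]$. Second derivatives are bounded uniformly in time. Hence, on this interval, $\hat x_j^k$ and $\partial^-\hat x_j^k$ approximate $x_j(kh,\cdot)$ and its left derivative up to a multiple of the mesh, uniformly in $k$. For the same reason, $(b^{k+1}_{i,m}-b^k_{i,m})/h$ approximates $\partial_t\alpha_i(kh,v_m)$ up to a multiple of $h$. By continuity, (IL) also holds at $v=1$ with left derivatives.

Define $\xi^k_{i,m}$ so that the bracket in (3) equals $b^{k+1}_{i,m}$. The projection is then inactive. This error differs from $\xi_i(kh,v_m)$ by a multiple of the mesh plus a multiple of $h$, so it is at most $\eta$ in absolute value when both are small. ∎
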